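# The Strategic VC Dimension of Piecewise-Linear Classifiers and ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When users can pay to modify their features, the sample complexity of learning is governed by the VC dimension of an induced *effective* class. Trachtenberg and Rosenfeld bounded this dimension for piecewise-linear classifiers in terms of the numbers of segments and intersections, which can be exponential in the size of the model. We determine its order. Under the $\ell_2$ cost, polyhedra with $m\ge d$ facets in $\mathbb R^d$ have effective VC dimension $\Theta(d^2m\log(2m/d))$. ReLU networks with $W$ parameters and $L$ hidden layers of width $w\ge d$ have effective VC dimension $\Theta(WLd\log(2w/d))$, for every depth $L\le(2w/d)^d$. The lower bounds hold for every norm, and the upper bounds for every $\ell_p$ cost with $p$ rational or infinite. We also settle the ranges $m<d$ and $w<d$ for the $\ell_2$ cost. For $m\ll d$, the $\ell_1$ and $\ell_\infty$ costs turn out to be strictly harder, and the earlier bound fails for them.

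## 1 Introduction

A classifier that grants loans or admissions gives its users a reason to change what it sees [12]. Once their responses are accounted for, a classifier $h$ acts as a different function $h_\Delta$, which accepts everyone who can afford to reach the positive region of $h$. The amount of data needed to learn a class $H$ is then set by the effective class $H_\Delta$.

For linear classifiers and norm costs, this change is statistically free [17]. Trachtenberg and Rosenfeld [19] showed that non-linear classes behave differently. Their main upper bound (Theorem 3 there) concerns piecewise-linear classifiers in $\mathbb R^d$ with $m$ segments and $k$ intersections. For the $\ell_1$, $\ell_2$ and $\ell_\infty$ costs it states that

$$\mathrm{VC}(H_\Delta)=O(dm\log m+dk\log k).\tag{1}$$

This leaves the price of strategic behavior undetermined. No matching lower bound is given, and for a ReLU network both $m$ and $k$ can be exponential in the depth and in the input dimension.

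We find that one substitution describes the price. Standard VC bounds for these models contain the logarithm of a number of *hyperplanes*. Under the $\ell_2$ cost, strategic behavior replaces it with the logarithm of the number of *cells* into which those hyperplanes cut $\mathbb R^d$. For large polyhedra and wide networks, this costs a factor of order $d$.

We reach these results through three mechanisms. First, cheap features act as hidden variables, so an effective class can imitate projections of the original class. Second, such projections can read many digits from each parameter, even when the classifier is convex. Third, although a user can reach a huge number of linear regions, it suffices to count the regions visited by $W$ points at once. The first two mechanisms give the lower bounds, and the third gives the upper bound for deep networks.

## 2 Related work

The strategic VC dimension was introduced by Sundaram et al. [17] and is a close relative of the adversarial VC dimension [8]. Trachtenberg and Rosenfeld [19] conjectured that it is finite for every learnable class. Filmus et al. [9] refuted this, using an idea from [15], and proved finiteness for definable classes. For semialgebraic classes with $W$ parameters and description complexity $D$, their bound is $O(W^2d\log D)$.

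The strongest applicable upper bound we know is a theorem of Nguyen and Nguyen [16] on quantified polynomial formulas. Specialized to the $\ell_2$ cost, it gives $O(d^2m\log m)$ for polyhedra. With one branch per activation pattern, it gives $O(WLw+Wd\log(wL))$ for networks. For networks we replace the factor $w$ by $d\log(2w/d)$ and prove that this is optimal. For polyhedra the main new content is the lower bound. We know of no earlier lower bound that separates either class from its non-strategic counterpart, for which see [2, 7].

The closest lower bound is due to Kalmanovich and Kontorovich [13]. Answering a question of Kupavskii [14], they determined the ordinary VC dimension of polytopes with a bounded number of *vertices*. They also store many bits in each parameter of a convex set and then replicate the construction. Combined with our Proposition 1, their theorem gives another proof of the polyhedral lower bound when $m=O(d)$, including that of Theorem 1(c). This reduction does not reach $m\gg d$ or deep networks.

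Our constructions draw on bit extraction [2, 3], iterated sawtooth maps [18], the sawtooth expansion of a parabola [21], and small polytopes with complicated projections [1, 6]. Our elementary upper bounds count sign patterns, as in [2, 11, 14, 20]. The topological argument follows Basu and Vorobjov [5] in applying an inequality of Gabrielov, Vorobjov and Zell [10] to a set of critical points. Our addition is to discard the empty fibered products, which are the overwhelming majority for a wide network.

## 3 Preliminaries

Users have features $x\in\mathbb R^d$, gain $\alpha>0$ from acceptance, and pay $\|x-x'\|$ to move to $x'$. Let $B_\alpha(x)$ be the closed ball of radius $\alpha$ around $x$, and let $P_h=h^{-1}(1)$. As in [19],

$$h_\Delta(x)=1\iff B_\alpha(x)\cap P_h\neq\varnothing,\qquad H_\Delta=\{h_\Delta:h\in H\}.$$

A *rational cost* is an $\ell_p$ norm with $p\ge1$ rational or $p=\infty$. Implied constants may depend on $p$ in upper bounds and are otherwise absolute. Logarithms are to base 2.

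**Piecewise-linear classes.** The proof of (1) assembles segments by unions and intersections. Accordingly, a *rule* is a monotone function $\phi:\{0,1\}^m\to\{0,1\}$, and $H^\phi$ consists of the classifiers

$$h(x)=\phi\big(\mathbf 1\{g_1(x)\ge0\},\dots,\mathbf 1\{g_m(x)\ge0\}\big)$$

with $g_1,\dots,g_m$ affine. This class has $W=m(d+1)$ parameters. The conjunction rule gives the class $H^m$ of intersections of $m$ halfspaces.

**Networks.** The class $H^{w,L}$ consists of the classifiers $\mathbf 1\{f\ge0\}$, where $f$ is a fully connected ReLU network with $L$ hidden layers of width $w$ and an affine output. It has $W=\Theta(wd+w^2(L-1))$ weights and biases.

**The cell exponent.** Define

$$\Lambda(m,d)=\begin{cases}m&m\le d,\\ d\log(2m/d)&m\ge d.\end{cases}$$

Up to constants, this is the logarithm of $\sum_{j\le d}\binom mj$, the maximum number of cells cut by $m$ hyperplanes. We will use the inequalities

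$$\log(2m)\le\Lambda\le\min(m,d)\log(2m),\qquad \sum_{j\le d}\binom mj\le2^{2\Lambda}.$$

## 4 Underlying Mechanisms

This section isolates the three mechanisms. Cited results are stated in Appendix A, and proofs appear in Appendix B.

### 4.1 Shadows

Split the input as $(u,z)$, and call $u$ *visible* and $z$ *hidden*. The *shadow* of $h$ is the set $\{u:\exists z,\ h(u,z)=1\}$. The *$p$-restricted shadow* additionally requires $\|z\|_p\le1$.

**Proposition 1.** *Let $H$ be $H^m$ or $H^{w,L}$. For every norm cost, $\mathrm{VC}(H_\Delta)$ is at least the VC dimension of the shadows of $H$. For the $\ell_p$ cost, it is also at least the VC dimension of the $p$-restricted shadows.*

Stretching the visible coordinates makes them too expensive to change, while shrinking the hidden ones makes them free. This is a directional version of the scaling argument in [19, Theorem 2].

### 4.2 Digits

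**Observation 1.** *For any bits $y_0,\dots,y_B$ there is $\theta\in(0,\frac12)$ such that $\mathrm{dist}(2^\beta\theta,\mathbb Z)\le\frac14$ if and only if $y_\beta=1$.*

Indeed, the distances $\delta_\beta=\mathrm{dist}(2^\beta\theta,\mathbb Z)$ satisfy $\delta_{\beta+1}=\min(2\delta_\beta,1-2\delta_\beta)$. Under this map, every point of $(0,\frac12)$ has one preimage in $(0,\frac14)$ and one in $(\frac14,\frac12)$. So we may choose $\delta_B,\dots,\delta_0=\theta$ backwards.

Reading these bits requires an oscillating function, which a convex classifier cannot compute. It can, however, expose the oscillating gap between a parabola and an inscribed polygon. Put $\omega(t)=t(1-t)$ and $\zeta(t)=\mathrm{dist}(t,2\mathbb Z)$. Note that $\zeta(M\zeta(t))=\zeta(Mt)$ for every integer $M$.

**Proposition 2.** *Let $q\ge3$ and $r\ge1$ be integers, and let $N=q^r$. There are a polytope $Q\subset\mathbb R^{2r+1}$, defined by at most $2qr$ inequalities, and linear functions $t,c$ such that $t(Q)=[0,1]$, $c\ge0$ on $Q$, and*

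$$\max\{c(z):z\in Q,\ t(z)=t_0\}=\omega(t_0)-N^{-2}\omega(\zeta(Nt_0))\qquad\text{for all }t_0\in[0,1].$$

Thus $O(r)$ hidden coordinates and $O(qr)$ halfspaces suffice to read $r\log q$ bits from one parameter.

### 4.3 Compatible patterns

A network accepts a user if some activation pattern contains a reachable positive point. There are $2^{wL}$ patterns, but few tuples of them occur under the same weights. The next result charges only for those tuples.

**Proposition 3.** *Let $W\ge2$ and $\rho,s,D,T\ge1$, and let $\mathcal A$ be a finite set. For $i\in[n]$ and $a\in\mathcal A$, let*

$$Z_{i,a}(\theta)=\{z\in\mathbb R^\rho: g_{i,a,l}(\theta,z)>0\text{ for all }l\in[s]\},$$

*where the $g_{i,a,l}$ are polynomials of degree at most $D$ on $\mathbb R^W\times\mathbb R^\rho$. Assume that:*

1. *all the sets $Z_{i,a}(\theta)$ lie in one bounded set;*
2. *for every $j\le W$ and all $i_1,\dots,i_j\in[n]$, not necessarily distinct, at most $T$ tuples $(a_1,\dots,a_j)$ admit a $\theta$ for which $Z_{i_1,a_1}(\theta),\dots,Z_{i_j,a_j}(\theta)$ are all nonempty.*

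*Let $y_i(\theta)=\mathbf 1\{\exists a: Z_{i,a}(\theta)\ne\varnothing\}$. Then the number of distinct vectors $(y_1(\theta),\dots,y_n(\theta))$ is at most*

$$n^W\,T\,\big(2D(1+s/\rho)\big)^{O(W\rho)}.$$

The size of $\mathcal A$ does not appear in this bound.

## 5 Class-level analysis

### 5.1 Piecewise-linear classes

**Theorem 1.** *Let $d\ge4$. In each case below, $\mathrm{VC}(H^\phi_\Delta)=O(V)$ for every rule $\phi$ on $m$ bits, and $\mathrm{VC}(H^m_\Delta)=\Theta(V)$.*

| | Cost | Range | $V$ |
|---|---|---|---|
| (a) | any rational cost | $m\ge d$ | $d^2m\log(2m/d)$ |
| (b) | $\ell_2$ | $1\le m\le d$ | $dm^2$ |
| (c) | $\ell_1$ or $\ell_\infty$ | $12\le m\le d$ | $dm^2\log(2d/m)$ |

*Moreover, $\mathrm{VC}(H^m_\Delta)=\Omega(dm\,\Lambda(m,d))$ for every norm and every $m\ge1$.*

The upper bounds are independent of the number of intersections. They are proved by counting labelings, so letting the rule vary over a family $\Phi$ adds only $O(\log|\Phi|)$. Since $\mathrm{VC}(H^m)=\Theta(dm\log 2m)$, a rational cost multiplies the VC dimension of polyhedra by $\Theta(d)$ once $m\ge d^2$.

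**Corollary 1.** *Bound (1) fails for the $\ell_1$ and $\ell_\infty$ costs.*

For $m=12$ there are at most $2^{12}$ intersections, so (1) would give $O(d)$. Theorem 1(c) gives $\Theta(d\log d)$. The argument for (1) attaches one ball to each intersection, but the neighborhood of an intersection of positive dimension is not a single ball.

For the $\ell_2$ cost, the dependence on $k$ can be retained and improved. For $J\subseteq[m]$, write $F_J=\{x:g_l(x)=0\ \forall l\in J\}$. Call $J$ *independent* if the gradients of the $g_l$, $l\in J$, are linearly independent. A family $\mathcal J$ of subsets of $[m]$ is an *intersection list* for $h$ if $\partial P_h$ is a union of relatively open subsets of flats $F_J$, where each $J$ is independent and is either a singleton or a member of $\mathcal J$.

**Proposition 4.** *Consider the $\ell_2$ cost and a class $H\subseteq H^\phi$ whose members each have an intersection list of size at most $k$. Then*

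$$\mathrm{VC}(H_\Delta)=O\big(dm\log(2m+k)+k\Lambda(m,d)\big).$$

*If one list serves all of $H$, the second term can be dropped.*

The first bound implies (1) for $\ell_2$, with intersections of all dimensions counted. The second is only logarithmic in $k$.

### 5.2 ReLU networks

Our main result concerns networks, for which counting segments is exponentially wasteful.

**Theorem 2.** *Let $d\ge16$, $w\ge32$ and $L\ge1$, and put $\Lambda=\Lambda(w,d)$.*

- *(a) For every norm cost, $\mathrm{VC}(H^{w,L}_\Delta)=\Omega(WL\Lambda)$.*
- *(b) For every rational cost and $w\ge d$, $\mathrm{VC}(H^{w,L}_\Delta)=O(WL(\Lambda+\log L))$.*
- *(c) For the $\ell_2$ cost and $w\le d$, $\mathrm{VC}(H^{w,L}_\Delta)=O(WL\Lambda)$.*

*In particular, under the $\ell_2$ cost,*

$$\mathrm{VC}(H^{w,L}_\Delta)=\begin{cases}\Theta(WLw)&\text{if }w\le d,\\ \Theta\big(WLd\log(2w/d)\big)&\text{if }w\ge d\text{ and }L\le(2w/d)^d.\end{cases}$$

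Strategic learning of $H$ is ordinary learning of $H_\Delta$. The standard characterization of sample complexity by VC dimension therefore gives the following.

**Corollary 2.** *Under the $\ell_2$ cost and in the two ranges above, agnostic strategic learning of $H^{w,L}$ to excess error $\varepsilon$ with confidence $1-\delta$ has sample complexity $\Theta\big((WL\Lambda+\log(1/\delta))/\varepsilon^2\big)$.*

Without strategic behavior, the VC dimension is $O(WL\log W)$ [2]. So when $w\ge\max(d^2,L)$, every norm cost raises it by a factor of $\Omega(d)$, however small $\alpha$ is.

## 6 Discussion

The statistical price of strategic behavior comes from the search that each user performs. A user optimizes over $d$ coordinates, and a non-linear classifier can turn that search into additional computation. Theorems 1 and 2 measure this effect up to constants.

Some cases remain open. For wide networks of depth beyond $(2w/d)^d$, our bounds differ by the term $WL\log L$, which also separates the non-strategic bounds of [2]. We prove no upper bound for irrational $p$. When $m<d$ or $w<d$, we obtain sharp bounds only for the costs listed. Finally, our lower bounds use large and precise weights, so they leave room for better guarantees under norm or margin constraints.

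## References

[1] N. Amenta, G. Ziegler. Deformed products and maximal shadows of polytopes. *Contemp. Math.* 223, 1999.

[2] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20, 2019.

[3] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10, 1998.

[4] S. Basu, R. Pollack, M.-F. Roy. On the Betti numbers of sign conditions. *Proc. AMS* 133, 2005.

[5] S. Basu, N. Vorobjov. On the number of homotopy types of fibres of a definable map. *J. London Math. Soc.* 76, 2007.

[6] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.

[7] M. Csikós, N. Mustafa, A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR* 20, 2019.

[8] D. Cullina, A. Bhagoji, P. Mittal. PAC-learning in the presence of evasion adversaries. *NeurIPS*, 2018.

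[9] Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld, A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.

[10] A. Gabrielov, N. Vorobjov, T. Zell. Betti numbers of semialgebraic and sub-Pfaffian sets. *J. London Math. Soc.* 69, 2004.

[11] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 1995.

[12] M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. *ITCS*, 2016.

[13] D. Kalmanovich, A. Kontorovich. The VC-dimension of vertex-bounded polytopes. arXiv:2612.18511, 2026.

[14] A. Kupavskii. The VC-dimension of $k$-vertex $d$-polytopes. *Combinatorica* 40, 2020.

[15] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

[16] A. T. Nguyen, V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.

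[17] R. Sundaram, A. Vullikanti, H. Xu, F. Yao. PAC-learning for strategic classification. *ICML*, 2021.

[18] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[19] B. Trachtenberg, N. Rosenfeld. Strategic classification with non-linear classifiers. *NeurIPS*, 2025. arXiv:2505.23443.

[20] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133, 1968.

[21] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

## A Background

Below, $C$ is an absolute constant and $b_k$ denotes the $k$-th Betti number.

**Fact 1** [4, 20]. A family of $S$ polynomials of degree at most $D$ in $K$ variables realizes at most $(CD(1+S/K))^K$ sign vectors in $\{-,0,+\}^S$.

**Fact 2** [4]. Let a subset of $\mathbb R^K$ be defined by a conjunction of $S$ polynomial equations and weak inequalities of degree at most $D$. Its Betti numbers sum to at most

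$$\sum_{i=0}^K\sum_{j=0}^{K-i}\binom Sj6^jD(2D-1)^{K-1}\le(CD(1+S/K))^K.$$

The right-hand side increases with $K$.

**Fact 3** [10]. Let $\pi:Y\to F$ be a continuous semialgebraic surjection between compact semialgebraic sets. Put $Y^{[j]}=\{(y_1,\dots,y_j)\in Y^j:\pi(y_1)=\dots=\pi(y_j)\}$. Then $b_k(F)\le\sum_{j=1}^{k+1}b_{k+1-j}(Y^{[j]})$.

**Fact 4** [7]. For $d\ge4$ and $m\ge1$, $\mathrm{VC}(H^m)=\Theta(dm\log2m)$.

To pass from counts of labelings to VC bounds, we use

$$2^n\le E\,(1+n/W)^W\ \Longrightarrow\ n\le2W+2\log E.\tag{2}$$

This follows from $\log(1+x)\le1+x/2$ for $x\ge0$.

## B Proofs

### B.1 Proof of Proposition 1

Fix points $u_1,\dots,u_n$ and $2^n$ classifiers whose shadows shatter them. Each positive region is a finite union of closed polyhedra, so each shadow is closed. Hence there is $\delta>0$ such that, for every one of these classifiers, each excluded $u_i$ has $\ell_\infty$ distance greater than $\delta$ from the shadow. For each classifier and each included $u_i$, fix a witness $z$.

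Replace each positive region by its image under $(u,z)\mapsto(\Gamma u,z/\Gamma)$. The new classifiers belong to $H$. Let $x_i=(\Gamma u_i,0)$.

If $u_i$ was included, then $x_i$ reaches the image of its witness at cost $\|(0,z)\|/\Gamma$. If $u_i$ was excluded, then every positive point is at $\ell_\infty$ distance greater than $\Gamma\delta$ from $x_i$. All norms on $\mathbb R^d$ are equivalent, so for large $\Gamma$ the effective classifiers shatter the $x_i$.

Restricted shadows are closed by compactness, so we may choose $\delta$ in the same way. Use the map $(u,z)\mapsto(\Gamma u,\alpha z)$ with $\Gamma>\alpha/\delta$. An included point reaches the image of its witness at cost at most $\alpha$. Conversely, if $x_i$ reaches the image of a positive point $(u,z)$, then $\|z\|_p\le1$ and $\|u-u_i\|_\infty<\delta$. So $u_i$ was included. ∎

### B.2 Proof of Proposition 2

Let $\psi_M$ be the piecewise-linear interpolant of $\omega$ on the grid $\{0,\frac1M,\dots,1\}$. Direct calculation gives

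$$\psi_M(t)=\omega(t)-M^{-2}\omega(\zeta(Mt)),\qquad\psi_1=0.$$

The function $\psi_M$ is concave. By Jensen's inequality, $\psi_M(t)$ is the maximum of $\mathbb E\,\omega(X)$ over random variables $X$ on this grid with mean $t$.

Define

$$G=\mathrm{conv}\{(k/q,\ k\bmod2,\ \omega(k/q)):k=0,\dots,q\}\subset\mathbb R^3.$$

The first four points are affinely independent. By Euler's formula, $G$ has at most $2(q+1)-4<2q$ facets. We claim that for all $M\ge1$ and $t\in[0,1]$,

$$\psi_{qM}(t)=\max\{c+q^{-2}\psi_M(t'):(t,t',c)\in G\}.\tag{3}$$

*Upper bound on the maximum.* A point $(t,t',c)\in G$ is the mean of $(K/q,\ K\bmod2,\ \omega(K/q))$ for some random $K\in\{0,\dots,q\}$. Let $X_0$ and $X_1$ be distributed as $K/q$ conditioned on $K$ being even and odd, respectively. If a parity has probability zero, use any fixed value of $K$ with that parity. Let $Y$ lie on the grid of step $1/M$, with mean $t'$ and $\mathbb E\,\omega(Y)=\psi_M(t')$. Take $X_0,X_1,Y$ independent.

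Then $X=(1-Y)X_0+YX_1$ lies on the grid of step $1/(qM)$ and has mean $t$. Moreover,

$$\omega(X)=(1-Y)\omega(X_0)+Y\omega(X_1)+(X_0-X_1)^2\omega(Y).$$

The parities differ, so $|X_0-X_1|\ge1/q$. Taking expectations gives

$$\psi_{qM}(t)\ge\mathbb E\,\omega(X)\ge c+q^{-2}\psi_M(t').$$

*Attainment.* Let $K$ be supported on two consecutive integers and have mean $qt$. Then $t'=\zeta(qt)$ and $c=\omega(t)-q^{-2}\omega(t')$. Hence

$$c+q^{-2}\psi_M(t')=\omega(t)-(qM)^{-2}\omega(\zeta(Mt'))=\psi_{qM}(t).$$

This proves (3).

Now let $Q$ consist of the points $(t_0,\dots,t_r,c_1,\dots,c_r)$ with $(t_{l-1},t_l,c_l)\in G$ for all $l\in[r]$. Take $t=t_0$ and $c=\sum_lq^{-2(l-1)}c_l\ge0$. Applying (3) $r$ times shows that the maximum of $c$ given $t_0$ is $\psi_N(t_0)$. ∎

### B.3 Proof of Proposition 3

Choose a finite set $\Theta_0\subset\mathbb R^W$ containing one representative of each label vector. Let $\Theta$ be a closed Euclidean ball with $\Theta_0$ in its interior. Let $\mathcal K\subset\mathbb R^\rho$ be a closed ball whose interior contains every $Z_{i,a}(\theta)$. The function

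$$v_{i,a}(\theta)=\max_{z\in\mathcal K}\ \min_l\ g_{i,a,l}(\theta,z)$$

is continuous, and it is positive exactly when $Z_{i,a}(\theta)\neq\varnothing$.

**Step 1: Critical sets.** Let $\varepsilon>0$, and let $J\subseteq[s]$ satisfy $1\le|J|\le\rho+1$. Abbreviate $g_l=g_{i,a,l}(\theta,z)$. Define $Y_{i,a,J}$ as the set of $(\theta,z,\lambda)\in\Theta\times\mathbb R^\rho\times\mathbb R^J$ satisfying

$$g_l=\varepsilon\ \ (l\in J),\quad g_l\ge\varepsilon\ \ (l\notin J),\quad\lambda\ge0,\quad\sum_{l\in J}\lambda_l=1,\quad\sum_{l\in J}\lambda_l\nabla_zg_l=0.\tag{4}$$

Every such point has $z\in Z_{i,a}(\theta)$, so $Y_{i,a,J}$ is compact. Let $\pi$ denote projection onto $\theta$.

Suppose that $\theta\in\Theta$ and $v_{i,a}(\theta)=\varepsilon$. A maximizing $z$ lies in $Z_{i,a}(\theta)$, hence in the interior of $\mathcal K$. The gradients of the $g_l$ attaining the minimum have $0$ in their convex hull, since otherwise some direction would increase all these $g_l$. By Carathéodory's theorem, $\theta\in\pi(Y_{i,a,J})$ for some $J$.

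**Step 2: Choosing $\varepsilon$.** Fix $\theta,i,a,J$. The triples $(z,\lambda,\varepsilon)$ satisfying (4) form a semialgebraic set. It has finitely many components, and each is connected by continuous paths that are differentiable outside finitely many points. Along such a path,

$$\dot\varepsilon=\sum_{l\in J}\lambda_l\dot\varepsilon=\sum_{l\in J}\lambda_l\langle\nabla_zg_l,\dot z\rangle=0.$$

So only finitely many values of $\varepsilon$ occur. We may therefore fix $\varepsilon>0$ such that no $\pi(Y_{i,a,J})$ meets $\Theta_0$, and such that $\varepsilon$ is smaller than every positive value $v_{i,a}(\theta)$ with $\theta\in\Theta_0$.

**Step 3: Separation.** Let $Y$ be the *disjoint* union of all the sets $Y_{i,a,J}$ and the sphere $\partial\Theta$. Let $\pi$ be the identity on the sphere, and put $F=\pi(Y)$.

Consider a path in $\Theta$ between two representatives. Their label vectors differ, so some $v_{i,a}$ exceeds $\varepsilon$ at one end and is at most $0$ at the other. By Step 1, the path meets $F$. Thus the representatives lie in distinct bounded components of $\mathbb R^W\setminus F$. By Alexander duality and Fact 3,

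$$|\Theta_0|\le b_{W-1}(F)\le\sum_{j=1}^Wb_{W-j}(Y^{[j]}).$$

**Step 4: Counting.** The space $Y^{[j]}$ is the disjoint union of the fibered products of $j$ pieces of $Y$. We count the nonempty products.

- There are at most $(n+1)^W$ ways to assign to each position either the sphere or an index $i$.
- Given this assignment, a nonempty product yields one $\theta$ for which all the corresponding sets $Z_{i,a}(\theta)$ are nonempty. So there are at most $T$ choices for the indices $a$.
- Each set $J$ has at most $\sum_{l\le\rho+1}\binom sl\le(2+2s/\rho)^{O(\rho)}$ choices.

Each product involves at most $W+W(2\rho+1)\le4W\rho$ variables. It is defined by $O(W(s+\rho))$ equations and weak inequalities of degree at most $\max(D,2)$. By Fact 2, its Betti numbers sum to at most $(2D(1+s/\rho))^{O(W\rho)}$. Multiplying these bounds and summing over $j$ proves the proposition. ∎

### B.4 Lower bounds in Theorem 1

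If $\min(m,d)<12$, then $\Lambda(m,d)=O(\log2m)$. The bound $\Omega(dm\Lambda)$ then follows from Fact 4 and Proposition 1 with no hidden coordinates. So assume $\mu=\min(m,d)\ge12$.

**The construction.** Take $Q,t,c,N$ from Proposition 2, with $q$ and $r$ to be chosen. Set $n_1=\lfloor m/6\rfloor$ and $n_2=\lfloor d/12\rfloor$. The visible coordinates are $u_1,u_2\in\mathbb R$ and $v,v'\in\mathbb R^{n_2}$. Here and below, unused input coordinates are treated as visible and set to zero.

For $i\in[n_1]$, $j\in[n_2]$ and integers $0\le\beta\le\log N$, put $\xi=2^\beta/N\in(0,1]$ and define the sample point

$$(u_1,u_2,v,v')=(i,\ i^2,\ \xi e_j,\ \xi^2e_j).$$

Given labels $y_{ij\beta}$, use Observation 1 to encode the string $(y_{ij\beta})_\beta$ in a number $\theta_{ij}\in(0,\frac12)$. For $a\in[n_1]$, let $\gamma_a=u_2-2au_1+a^2$. Define a polyhedron by $z\in Q$ and, for every $a\in[n_1]$, the three linear inequalities

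$$\Big|t(z)-\sum_k\theta_{ak}v_k\Big|\le\gamma_a,\qquad c(z)\ge\sum_k(\theta_{ak}v_k-\theta_{ak}^2v'_k)-\frac3{16N^2}-\gamma_a.\tag{5}$$

At the sample point $(i,j,\beta)$ we have $\gamma_a=(i-a)^2$. For $a\ne i$ this is at least $1$, so (5) holds throughout $Q$. For $a=i$, (5) says that

$$t(z)=\theta_{ij}\xi,\qquad c(z)\ge\omega(\theta_{ij}\xi)-\frac3{16N^2}.$$

By Proposition 2, this is feasible exactly when $\omega(\zeta(2^\beta\theta_{ij}))\le\frac3{16}$. That is equivalent to $\mathrm{dist}(2^\beta\theta_{ij},\mathbb Z)\le\frac14$, and hence to $y_{ij\beta}=1$. So the shadows shatter at least $n_1n_2r\log q$ points.

**Arbitrary norms.** Take $r=\lfloor\mu/12\rfloor$ and $q=\lfloor m/(4r)\rfloor\ge\max(3,2m/\mu)$. The construction uses at most $2qr+3n_1\le m$ inequalities and $3+2n_2+2r\le d$ coordinates. Also $n_1n_2r\log q=\Omega(dm\Lambda(m,d))$. Proposition 1 gives the last claim of the theorem, and with it the lower bounds in (a) and (b).

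**The $\ell_1$ and $\ell_\infty$ costs.** Let $12\le m\le d$. Take $r=\lfloor m/12\rfloor$ and $q=\lfloor d/(4r)\rfloor\ge\max(3,2d/m)$. We describe $Q$ by convex weights and let the cost enforce their nonnegativity.

Write the $l$-th point of $G$ in the definition of $Q$ as

$$\sum_{k=0}^q\lambda_{lk}\,(k/q,\ k\bmod2,\ \omega(k/q)).$$

Impose $\sum_k\lambda_{lk}=1$ for every $l$. Also require the second coordinate of each point to equal the first coordinate of the next. Together with $\lambda\ge0$, these $2r-1$ equations parametrize $Q$, and $t,c$ are linear in $\lambda$.

Use hidden coordinates $z'\in\mathbb R^{r(q+1)}$, with $\lambda=rz'$ if $p=1$ and $\lambda=(z'+\mathbf 1)/2$ if $p=\infty$. In both cases, given the equations, $\|z'\|_p\le1$ is equivalent to $\lambda\ge0$. So the equations and (5) define polyhedra whose restricted shadows shatter the sample.

This uses at most $4r+3n_1\le m$ inequalities and $2+2n_2+r(q+1)\le2+d/2\le d$ coordinates. Proposition 1 gives the bound $\Omega(dm^2\log(2d/m))$. ∎

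These polyhedra can be made full-dimensional. Relaxing all inequalities slightly preserves the effective labels of a finite sample, because the balls $B_\alpha(x)$ are compact.

### B.5 Proof of Theorem 2(a)

For $L=1$, the network $f=-\sum_{l\le w}\mathrm{ReLU}(-g_l)$ is nonnegative exactly on $\bigcap_l\{g_l\ge0\}$. Since $W=\Theta(wd)$, the claim follows from B.4.

Let $L\ge2$ and $\mu=\min(w,d)$. Set

$$r=\lfloor\mu/16\rfloor,\quad b=\lfloor w/16\rfloor,\quad q=\lfloor w/(4r)\rfloor\ge2w/\mu,\quad N=q^{r(L-1)}.$$

Let $\chi$ be the linear combination of the $q$ functions $\mathrm{ReLU}(t-k/q)$, $0\le k<q$, that agrees with $\zeta(qt)$ on $[0,1]$.

**The conditions.** Use an $n_1\times n_2$ table $(\theta_{ij})$ encoding the labels as in B.4, with sizes chosen below. Define $\xi$ and $\gamma_a$ as there, and take sample values $(u_1,u_2,v)=(i,i^2,\xi e_j)$. The hidden coordinates are $t_0,\dots,t_r$. Impose

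$$\Big|t_0-2\sum_k\theta_{ak}v_k\Big|\le\gamma_a\ \ (a\in[n_1]),\qquad t_l=\chi^{\circ(L-1)}(t_{l-1})\ \ (l\in[r]),\qquad t_r\le\tfrac12.\tag{6}$$

At the sample point $(i,j,\beta)$, row $i$ forces $t_0=2\theta_{ij}\xi\in[0,1]$, and the other rows then hold. The equations force

$$t_r=\zeta(Nt_0)=2\,\mathrm{dist}(2^\beta\theta_{ij},\mathbb Z).$$

Hence (6) is solvable exactly when $y_{ij\beta}=1$.

**The network.** Write (6) as inequalities $E\le0$, and let $f=-\sum\mathrm{ReLU}(E)$. Then $f\ge0$ exactly when (6) holds. We use one of two layouts.

- Take $n_1=b$ and $n_2=\lfloor d/2\rfloor$. The vector $v$ is part of the input, and layer 1 checks all rows.
- Take $n_1=(L-1)b$ and $n_2=b$. The input contains $(j,\xi)$ in place of $v$. Layer 1 computes $\eta_k=\mathrm{ReLU}(\xi+j-k)-\mathrm{ReLU}(j-k)$ for $k\in[b]$. On the sample, $\eta_k=\xi\mathbf 1\{j\ge k\}$, so $v_k=\eta_k-\eta_{k+1}$ with $\eta_{b+1}=0$. Each of the layers $2,\dots,L$ checks $b$ rows.

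Both layouts use at most $3+d/2+r\le d$ inputs. Each hidden layer needs at most:

- $2(r+3)$ units to carry $u_1,u_2,t_0,\dots,t_r$;
- $2b$ units to create or carry $v$, and $2b$ units to check rows;
- $rq$ units to apply $\chi$ in the $r$ parallel chains, in layers $1,\dots,L-1$;
- $2r+1$ units to check the last two conditions of (6), in layer $L$;
- one unit for the running sum of penalties.

The total is $rq+4r+4b+8\le3w/4+8\le w$.

One of the two layouts has $n_1n_2=\Omega(W)$. Its shadows shatter at least $n_1n_2\log N=\Omega(WL\Lambda)$ points. Proposition 1 completes the proof. ∎

### B.6 Upper bounds in Theorems 2(b) and 1(a)

Fix $x_1,\dots,x_n$. We first treat networks with $w\ge d$.

**Step 1: The cost.** Let $p=p_1/p_2$ with $p_1,p_2$ positive integers. Then $\|z-x_i\|_p<\alpha$ holds exactly when some $\tau\in\mathbb R^d$ satisfies

$$\tau_k>0,\qquad\tau_k^{p_2}>\pm(z-x_i)_k\quad(k\in[d]),\qquad\sum_k\tau_k^{p_1}<\alpha^p.$$

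The solutions $(z,\tau)$ form a bounded set. For $p=\infty$, use the inequalities $\alpha>\pm(z-x_i)_k$ and no $\tau$.

**Step 2: The patterns.** For $\sigma\in\{0,1\}^{wL}$, replace the ReLU at each unit $l$ by multiplication by $\sigma_l$. Let $g_l^\sigma(\theta,z)$ and $f^\sigma(\theta,z)$ be the resulting pre-activations and output. They are affine in $z$. Their coefficients are polynomials in $\theta$, of degree at most $L$ for hidden units and at most $L+1$ for the output.

Define $Z_{i,\sigma}(\theta)$ by the inequalities of Step 1, by $f^\sigma>0$, and by $(2\sigma_l-1)g^\sigma_l>0$ for all $l$. By induction on layers, the last conditions say that $\sigma$ is the true activation pattern at $z$ and that no pre-activation vanishes there. This is the setting of Proposition 3, with $d\le\rho\le2d$, $s=O(wL)$ and $D=O(L)$.

Every effective labeling of the sample equals some vector $y(\theta)$. Indeed, $h_\Delta(x_i)=1$ exactly when $\max_{B_\alpha(x_i)}f\ge0$. Raise the output bias slightly, so that the nonnegative maxima become positive and the negative ones stay negative. For each positive label, choose $z_i$ in the open ball with $f(z_i)>0$. Then perturb the hidden biases, layer by layer, so that no pre-activation vanishes at any $z_i$. Small enough perturbations preserve all these strict inequalities.

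**Step 3: Compatible tuples.** Let $j\le W$. We count the tuples $(\sigma^1,\dots,\sigma^j)$ that occur as activation patterns of points $z_1,\dots,z_j$ under a common $\theta$, with no vanishing pre-activation.

Fix the patterns on all layers before a given layer. The pre-activations of that layer at $z_t$ are then $M_t(\theta)\binom{z_t}{1}$, where $M_t$ is a fixed $w\times(d+1)$ matrix of polynomials of degree at most $L$. Each $M_t$ has at most $R=\binom{w+d+1}{d+1}$ square minors, each of degree at most $(d+1)L$. By Fact 1, the minors of $M_1,\dots,M_j$ jointly take at most $(C(d+1)L(1+R))^W$ sign vectors.

These signs determine which vectors in $\{-,+\}^w$ arise as the signs of $M_t(\theta)y$ for some $y\in\mathbb R^{d+1}$. To see this, note that by Gordan's theorem a sign vector is missed exactly when some nonzero linear dependence among the rows has coefficients weakly agreeing with it. Such a dependence can be taken to have minimal support. The minimal dependent sets, and the signs of their coefficients, are read off from the minors by Cramer's rule.

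At most $\sum_{l\le d+1}\binom wl\le R$ sign vectors arise for each $t$. So the patterns extend to the given layer in at most $(C(d+1)L(1+R)R)^W$ ways. Since $w\ge d$, we have $\log R=O(\Lambda)$. Multiplying over the layers shows that we may take

$$\log T=O(WL(\Lambda+\log L)).$$

**Step 4: Conclusion.** Suppose the sample is shattered. Proposition 3, the inequality $n^W\le W^W(1+n/W)^W$, and (2) give

$$n=O\big(W\log W+WL(\Lambda+\log L)+Wd\log(2Lw/d)\big).$$

Here $\log W=O(\log w+\log L)=O(L\Lambda)$, and $d\log(2Lw/d)=\Lambda+d\log L=O(L\Lambda)$. This proves Theorem 2(b).

**Piecewise-linear classes.** Let $m\ge d$, and assume that $\phi$ is not constant. By monotonicity, $h=\mathbf 1\{f\ge0\}$ for

$$f=\max_{\sigma:\phi(\sigma)=1}\ \min_{l:\sigma_l=1}g_l.$$

For $\sigma\in\phi^{-1}(1)$, define $Z_{i,\sigma}$ by Step 1 and the inequalities $(2\sigma_l-1)g_l(z)>0$. Raising all offsets equally raises $f$ by the same amount, so the perturbation in Step 2 applies. Steps 3 and 4 apply with $L=1$, $w=m$ and $W=m(d+1)$. They give $n=O(dm\Lambda(m,d))$. ∎

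### B.7 Upper bounds for the $\ell_2$ cost

Write $g(x)=Ax+b$, where $A$ has rows $a_1,\dots,a_m$. For $J\subseteq[m]$, let $A_J$ consist of the rows in $J$, and put $G_J=A_JA_J^\top$. If $J$ is independent, the orthogonal projection of $x$ onto $F_J$ is

$$\pi_J(x)=x-A_J^\top G_J^{-1}g_J(x),$$

with $\pi_\varnothing(x)=x$. Consider the following $m+2$ polynomials in $(A,b)$, of degree at most $2m+1$:

$$\det G_J,\qquad\alpha^2\det G_J-g_J(x)^\top\mathrm{adj}(G_J)g_J(x),$$

$$g_l(x)\det G_J-a_lA_J^\top\mathrm{adj}(G_J)g_J(x)\quad(l\in[m]).$$

Their signs determine whether $J$ is independent. If it is, they also determine whether $\pi_J(x)\in B_\alpha(x)$, and the signs of all the $g_l$ at $\pi_J(x)$.

**Theorem 1(b).** The region $P_h$ is a union of polyhedra cut out by subsets of the inequalities $g_l\ge0$. The point of such a polyhedron nearest to $x$ is $\pi_J(x)$, where $J$ is a maximal independent set of constraints active at that point. Hence $h_\Delta(x)=1$ exactly when some independent $J$ has $\pi_J(x)\in B_\alpha(x)\cap P_h$.

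There are at most $2^m$ sets $J$. Fact 1 and (2) give $\mathrm{VC}(H^\phi_\Delta)=O(Wm)=O(dm^2)$. ∎

**Theorem 2(c).** The positive region is the union over $\sigma\in\{0,1\}^{wL}$ of the polyhedra

$$\{z:f^\sigma\ge0,\ (2\sigma_l-1)g^\sigma_l\ge0\ \forall l\}.$$

Each has $wL+1$ constraints, whose coefficients have degree at most $L+1$ in $\theta$. Apply the projection test to each polyhedron. The label of $x$ is then determined by the signs of $2^{O(wL)}$ polynomials of degree $O(wL^2)$. Fact 1 and (2) give the bound $O(WLw)$, and $\Lambda=w$ when $w\le d$. ∎

**Proposition 4.** Suppose $P_h$ is nonempty and $x\notin P_h$. A nearest point of $P_h$ lies on $\partial P_h$. It therefore lies in a relatively open subset of some $F_J$ contained in $P_h$, with $J$ a singleton or a listed set. So this point equals $\pi_J(x)$.

For a fixed list, it thus suffices to test $m+k+1$ sets $J$, including $\varnothing$. By Fact 1, the number of labelings of $n$ points is at most $(2m+k)^{O(W)}(1+n/W)^W$. Only sets of size at most $d$ matter, so after padding with $\varnothing$ there are at most $2^{2k\Lambda}$ lists. Both claims follow from (2). ∎

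### B.8 Upper bound in Theorem 1(c)

Assume that $\phi$ is not constant. Write $g(x)=Ax+b$, let $A_1,\dots,A_d\in\mathbb R^m$ be the columns of $A$, and let $\|\cdot\|_*$ be the dual norm. For nonempty $S\subseteq[m]$, let $\Sigma_S$ be the simplex of probability vectors supported in $S$. By the minimax theorem, $B_\alpha(x)$ meets $\{g_l\ge0\ \forall l\in S\}$ exactly when

$$\Psi_x(\lambda)=\langle\lambda,g(x)\rangle+\alpha\|A^\top\lambda\|_*$$

is nonnegative on $\Sigma_S$. The answers for all $S$ determine $h_\Delta(x)$.

We next list candidate minimizers of $\Psi_x$.

- For the $\ell_\infty$ cost, $\Psi_x$ is linear on each cell of the subdivision of $\Sigma_S$ by the hyperplanes $\langle A_k,\lambda\rangle=0$. It is minimized at a vertex. This vertex spans the common kernel of $m-1$ independent forms among the $\lambda_l$ and the $\langle A_k,\lambda\rangle$.
- For the $\ell_1$ cost, minimize $\langle\lambda,g(x)\rangle+\alpha\tau$ subject to $\lambda\in\Sigma_S$ and $\tau\ge\pm\langle A_k,\lambda\rangle$ for all $k$. An optimal vertex $(\lambda,\tau)$ spans the common kernel of $m$ independent forms among the $\lambda_l$ and the $\tau\pm\langle A_k,\lambda\rangle$.

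In either case, Cramer's rule gives a list of $R\le2\binom{m+2d+1}{m}$ vectors $\lambda(A)$, whose entries are polynomials of degree at most $m$. The list does not depend on $x$ or $S$, and some minimizer is always a positive multiple of a listed vector. Since $\Psi_x$ is positively homogeneous, the ball misses the polyhedron exactly when some listed vector is nonnegative, is supported in $S$, and has $\Psi_x<0$.

First fix the signs of all $\lambda_l$, $\langle A_k,\lambda\rangle$ and $\langle A_k\pm A_{k'},\lambda\rangle$, for every listed $\lambda$. These are $O(Rd^2)$ polynomials of degree at most $m+1$. Given their signs, each of the $nR$ values $\Psi_{x_i}(\lambda)$ is a fixed polynomial of degree at most $m+1$ in $(A,b)$.

Two applications of Fact 1 bound the number of labelings of $n$ points by $(Rd)^{O(W)}(1+n/W)^W$. For $m\le d$ we have $\log(Rd)=O(m\log(2d/m))$. So (2) gives $\mathrm{VC}(H^\phi_\Delta)=O(dm^2\log(2d/m))$. ∎
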